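\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\lowP}{\underline{\Pi}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{aprop}{Proposition}
\renewcommand{\theaprop}{A.\arabic{aprop}}

\begin{document}

\begin{frontmatter}

\title{Finite-sample coverage of objective Weibull posteriors under arbitrary random censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The reference posterior of the Weibull distribution gives exact confidence limits for complete data. Under random censoring we show that this property can fail completely, for the reference prior and for any other fixed positive prior density. We then prove that a bounded number of pseudo-failures restores it. Consider a Weibull regression with $d$ parameters, including an unknown shape, and arbitrary right-censoring times independent of the lifetimes. Take the most conservative credible limit that is obtained by adding or subtracting pseudo-failures of total weight at most $k$, and report no limit if the posterior is improper or at most $k$ units fail. For $\alpha\le 1/2$, this limit has coverage at least $1-\alpha$ whenever $k\ge K\{d+\log(1/\alpha)\}\log(1/\alpha)$, where $K$ is an absolute constant that we do not evaluate. The result holds for every sample size, design, censoring pattern and parameter value. It covers the shape, the scale, quantiles, reliabilities and regression coefficients. The linear dependence on $d$ cannot be improved. In regular problems with fixed $d$ and $k$, the correction moves the limits by only $O_P(n^{-1}\log n)$.
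\end{abstract}

\end{frontmatter}

\section{Introduction}

Most parametric analyses of lifetime data start from the Weibull model, whose reliability function is
\begin{equation}\label{weib}
P(Y>t)=\exp\{-(\eta t)^\beta\},\qquad t>0,
\end{equation}
with scale $\eta>0$ and shape $\beta>0$. Sun \cite{sun} derived its objective priors for complete data. The reference prior $1/(\eta\beta)$ is the right Haar measure of the model. For complete or Type II censored samples, its credible limits for the shape, the scale and the quantiles are therefore exact confidence limits \cite{hora,lawless}.

Ramos and Ramos \cite{ramos} proposed to use these priors under random censoring. They showed that a prior $\eta^r\beta^q$ can give a proper posterior only if $r=-1$, found conditions on $q$ under which it does, and proved that the scale then has no finite posterior moments. The analysis must thus rest on posterior probabilities and quantiles. This raises the question of whether these can be trusted, since random censoring destroys the invariance that made them exact.

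The published answers known to us are asymptotic or numerical. Jeffreys priors and coverage expansions depend on the censoring mechanism \cite{desantis,sweeting}, which is usually unknown. Tian et al.\ \cite{tian} adapt default priors to censoring and examine their coverage by simulation. Cahoon and Martin \cite{cahoon} obtain asymptotically valid inference by estimating the censoring distribution. Finite-sample Bernstein--von Mises theorems \cite{panov,katsevich} bound the distance to a normal law, but they require regularity of the design and leave an error in the coverage.

For simple discrete models there is a classical remedy. The limits of Clopper and Pearson \cite{clopper} and of Garwood \cite{garwood} are credible limits after one pseudo-observation has been placed in the least favorable position. The same device underlies the imprecise Dirichlet model \cite{walley}, Gaffke's limit for a mean \cite{gaffke,ming} and melded intervals \cite{fay}.

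In this paper we prove that such a remedy works for Weibull regression with unknown shape under arbitrary random censoring. The weight of pseudo-failures needed to guarantee the nominal coverage of the reference limits depends only on the level and on the number $d$ of parameters, and it is linear in $d$. No condition is placed on the covariates or on the censoring distribution, so some nuisance parameters may be determined by very few failures. Our bound contains an absolute constant that we do not evaluate. We also show that some correction is unavoidable and that the order $d$ is optimal.

Section 2 defines the corrected limits and states the main theorem. Section 3 applies it to the usual objective priors and quantities of interest, and bounds the cost of the correction. Section 4 contains the lower bounds, and Section 5 discusses what remains open. The main theorem is proved in the appendices.

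\section{Posterior distribution}

Let $Y_1,\ldots,Y_n$ be independent lifetimes with fixed covariates $x_1,\ldots,x_n\in\R^{d-1}$ and cumulative hazards $\Lambda_\theta(\cdot\,|x_i)$, where
\[
\Lambda_\theta(t|x)=\exp(\gamma^\top x)\,t^\beta,\qquad \theta=(\gamma,\beta)\in\Theta=\R^{d-1}\times(0,\infty).
\]
The vector of censoring times $(C_1,\ldots,C_n)\in(0,\infty]^n$ is independent of the lifetimes. Its distribution is arbitrary, so its components may be fixed, random or mutually dependent. We observe $t_i=\min(Y_i,C_i)$ and $\delta_i=I(Y_i\le C_i)$, and we write $m=\sum_i\delta_i$. The prior $\beta^\nu d\gamma\,d\beta$ gives the posterior $\Pi$ with density
\begin{equation}\label{post}
\pi(\theta|\boldsymbol t)\propto\beta^{m+\nu}\prod_{i=1}^n\Lambda_\theta(t_i|x_i)^{\delta_i}\exp\Big\{-\sum_{i=1}^n\Lambda_\theta(t_i|x_i)\Big\}.
\end{equation}
The right Haar prior, which is flat in $(\gamma/\beta,\log\beta)$ and which we call the reference prior, has $\nu=-d$.

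A \emph{pseudo-failure} of real weight $w$ at $(t,x)$ multiplies (\ref{post}) by $\Lambda_\theta(t|x)^w$. We place pseudo-failures at the observed covariates and at the smallest and largest observed times $t_{\min}$ and $t_{\max}$. Since $\log\Lambda_\theta$ is linear in $\log t$, intermediate times would add nothing. Thus let $\mathcal P_k$ be the set of all proper posteriors of the form
\begin{equation}\label{padded}
\pi_w(\theta|\boldsymbol t)\propto\pi(\theta|\boldsymbol t)\prod_{i=1}^n\Lambda_\theta(t_{\min}|x_i)^{w_{i1}}\Lambda_\theta(t_{\max}|x_i)^{w_{i2}},
\qquad \sum_{i,j}|w_{ij}|\le k .
\end{equation}
We call the sample \emph{insufficient} if $m\le k$ or if (\ref{post}) is improper. The lower probability of a set $\mathcal A\subset\Theta$ is $\lowP_k(\mathcal A)=0$ for an insufficient sample, and otherwise
\[
\lowP_k(\mathcal A)=\inf\{\Pi_w(\mathcal A):\Pi_w\in\mathcal P_k\}.
\]
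It depends on the observed data only. The following theorem is proved in Appendix B.

\begin{theorem}\label{main}
There is an absolute constant $K_0$ with the following property. Let $0<\alpha\le1/2$ and
\begin{equation}\label{kbound}
k\ge K_0\Big(d+|\nu|+\log\frac1\alpha\Big)\log\frac1\alpha .
\end{equation}
Then for every $n$, all covariates, every censoring distribution, every true value $\theta_0\in\Theta$ and every convex set $\mathcal A\subset\Theta$ that does not contain $\theta_0$,
\[
P_{\theta_0}\{\lowP_k(\mathcal A)\ge1-\alpha\}\le\alpha .
\]
\end{theorem}

For a real parameter $\vartheta=\vartheta(\theta)$, let $\underline\vartheta$ be the infimum over $\mathcal P_k$ of its posterior $\alpha$-quantile, and let $\overline\vartheta$ be the supremum of its posterior $(1-\alpha)$-quantile. For an insufficient sample we put $\underline\vartheta=-\infty$ and $\overline\vartheta=\infty$.

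\begin{corollary}\label{limits}
Assume (\ref{kbound}) with $0<\alpha\le 1/2$, and write $\vartheta_0=\vartheta(\theta_0)$. If the set $\{\vartheta>\vartheta_0\}$ is convex, then $P_{\theta_0}(\underline\vartheta\le\vartheta_0)\ge1-\alpha$. If the set $\{\vartheta<\vartheta_0\}$ is convex, then $P_{\theta_0}(\overline\vartheta\ge\vartheta_0)\ge1-\alpha$.
\end{corollary}

\begin{proof}
If $\underline\vartheta>\vartheta_0$, then the sample is not insufficient and every member of $\mathcal P_k$ gives probability at least $1-\alpha$ to $\mathcal A=\{\vartheta>\vartheta_0\}$. Theorem \ref{main} applies to this set. The upper limit is treated in the same way.
\end{proof}

\section{Applications}

The model (\ref{weib}) is the case $d=2$, $x_i=1$ and $\gamma=\beta\log\eta$. The priors $\eta^{-1}\beta^q$ singled out in \cite{ramos} correspond to $\nu=q-1$. The value $q=-1$ gives Jeffreys' first rule and the reference prior, and $q=0$ gives the Jeffreys prior. In (\ref{padded}) the prior is replaced by
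\[
\eta^{-1}\beta^q(\eta t_{\min})^{w_1\beta}(\eta t_{\max})^{w_2\beta},\qquad |w_1|+|w_2|\le k .
\]
The marginal posterior density of $\beta$ is then proportional to
\[
\beta^{m+q-1}\Big(t_{\min}^{w_1}t_{\max}^{w_2}\prod_i t_i^{\delta_i}\Big)^{\beta}\Big(\sum_i t_i^\beta\Big)^{-(m+w_1+w_2)},
\]
and, given $\beta$, the variable $\eta^\beta\sum_it_i^\beta$ has a gamma distribution with shape $m+w_1+w_2$. Hence the corrected limits require one-dimensional integrals and an optimization over two weights.

\begin{proposition}\label{twopar}
In the model (\ref{weib}) with prior $\eta^{-1}\beta^q$, let $0<\alpha\le1/2$ and let $k$ satisfy (\ref{kbound}) with $d=2$ and $\nu=q-1$. Then the corrected lower and upper limits for $\beta$, for $\eta$, for any quantile and for the reliability at any time each have coverage at least $1-\alpha$, for every $n$ and every censoring distribution.
\end{proposition}

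\begin{proof}
Each of these parameters is a strictly monotone function of $\beta$, of $(\gamma-y)/\beta$ or of $\gamma+\beta y$, for a constant $y$. The sets in Corollary \ref{limits} are therefore intersections of $\Theta$ with half-planes.
\end{proof}

\begin{proposition}\label{regr}
In the regression model, under (\ref{kbound}) with $0<\alpha\le1/2$, the same conclusion holds for $\beta$, for every log hazard ratio $\gamma^\top x$, for every log acceleration factor $\gamma^\top x/\beta$, and for every quantile and reliability at any covariate value $x$. It also holds for the upper limit of the mean lifetime at $x$.
\end{proposition}

\begin{proof}
Except for the mean, the relevant sets are again half-spaces. The mean is smaller than $e^y$ if and only if $\beta\log\Gamma(1+1/\beta)-\gamma^\top x-\beta y<0$. The left side is convex in $\theta$, because its first term is the perspective of the convex function $s\mapsto\log\Gamma(1+s)$.
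\end{proof}

The next result shows that in regular problems the correction is of smaller order than the length $n^{-1/2}$ of the credible interval.

\begin{proposition}\label{cost}
Fix $d$, $\nu$, $\alpha$ and $\theta_0$. Let the pairs $(x_i,C_i)$ be independent and identically distributed, with $x_1$ bounded, $E(x_1x_1^\top)$ nonsingular and $E(C_1^{-\varepsilon})<\infty$ for some $\varepsilon>0$. Let $k\ge1$ and $k\log n=o(\sqrt n)$. If $\vartheta$ is continuously differentiable with nonzero gradient at $\theta_0$, then $\underline\vartheta$ and $\overline\vartheta$ differ from the credible limits of (\ref{post}) by $O_P(kn^{-1}\log n)$.
\end{proposition}

\begin{proof}
Put $\omega=\sqrt n(\theta-\theta_0)$. The logarithm of (\ref{post}), normalized to vanish at $\omega=0$, is concave with probability tending to one. Uniformly on compact sets it equals $Z_n^\top\omega-\omega^\top I_0\omega/2+o_P(1)$, with $Z_n=O_P(1)$ and $I_0$ positive definite; see \cite{hjort}. It is therefore at least $-O_P(1)$ on compact sets and, by concavity, at most $O_P(1)-|\omega|$ everywhere. Since $m$ is of order $n$, the sample is insufficient with probability tending to zero.

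Now $\max_i|\log t_i|=O_P(\log n)$. Up to a constant, the extra factor in (\ref{padded}) is thus $\exp(l^\top\omega)$ with $|l|\le\varepsilon_n=O_P(kn^{-1/2}\log n)$, uniformly in $w$. It follows that every $\Pi_w$ is within $O_P(\varepsilon_n)$ of $\Pi$ in total variation, and that all the quantiles concerned lie within $O_P(n^{-1/2})$ of $\vartheta_0$. In that range, an interval of values of $\vartheta$ of length $y/\sqrt n$ has $\Pi$-probability at least $y/O_P(1)$. So the quantiles differ by $O_P(\varepsilon_n/\sqrt n)$.
\end{proof}

\section{Necessity of the correction}

One might hope to avoid pseudo-failures by choosing a better prior, or by requiring a large number of failures. Neither is enough, even without covariates.

\begin{proposition}\label{noprior}
In the model (\ref{weib}), take any positive prior density whose posterior $\Pi$ is almost surely proper for complete samples of size $m_0$. For every $(\eta_0,\beta_0)$ there is a sequence of censoring patterns, each giving at least $m_0$ failures, along which $\Pi(\beta\le\beta_0)\to0$ in probability. Hence the infimum of the coverage of any lower credible limit for $\beta$ is zero.
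\end{proposition}

\begin{proof}
Leave $m_0$ units uncensored, and censor $N=\lfloor s^{-\beta_0}/\log(1/s)\rfloor$ further units at time $s$, where $s\to0$. With probability tending to one, none of the latter fails. In that case they multiply the likelihood by $\exp\{-N(\eta s)^\beta\}$. This factor is at most one, tends to $0$ for $\beta<\beta_0$ and tends to $1$ for $\beta>\beta_0$. Dominated convergence completes the proof.
\end{proof}

For the reference prior and a fixed level, (\ref{kbound}) is linear in $d$. This order is optimal.

\begin{proposition}\label{lower}
Let $\nu=-d$ and $k\le(1-\varepsilon)d$, with $\varepsilon>0$ and $\alpha$ fixed. There are designs with Type I censoring for which the coverage of the corrected upper limit for $\sum_j\gamma_j$ tends to zero as $d\to\infty$.
\end{proposition}

\begin{proof}
Take $d-1$ groups of $N=d^2$ units, with the group indicators as covariates, and censor all units at time $1$. Put $\mu=\sqrt d$, and choose $\gamma_0$ so that the number $m_j$ of failures in group $j$ is binomial with mean $\mu$. Then $Ne^{\gamma_{0j}}=\mu\{1+O(\mu/N)\}$, and $\max_j|m_j/\mu-1|=o_P(1)$ by the Chernoff bound. The sum of $t_i^\beta$ over group $j$ lies between $N-m_j$ and $N$. In particular, with probability tending to one, (\ref{post}) is proper and $m>k$.

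Let $w_j$ be the total weight placed on group $j$. Under $\Pi_w$, the products of $e^{\gamma_j}$ with these sums are independent gamma variables with shapes $m_j+w_j$. So $\sum_j(\gamma_j-\gamma_{0j})$ is stochastically smaller than $o_P(1)+\sum_j\log(X_j/\mu)$, where the $X_j$ are independent gamma variables with shapes $m_j+\max(w_j,0)$. By the usual bounds for the digamma function and its derivative, the last sum has variance at most $\sum_j(m_j-1)^{-1}=O_P(\sqrt d)$ and mean at most
\[
\sum_j\log\frac{m_j}{\mu}-\sum_j\frac1{2m_j}+\frac{k}{\min_jm_j-1}.
\]
We have $\sum_j(m_j/\mu-1)=O_P(d^{1/4})$ and $\sum_j(m_j/\mu-1)^2=\{1+o_P(1)\}\sqrt d$. Expanding the logarithm, the mean is at most $-\{\varepsilon+o_P(1)\}\sqrt d$. Chebyshev's inequality now gives $\sup_w\Pi_w(\sum_j\gamma_j\ge\sum_j\gamma_{0j})\to0$ in probability.
\end{proof}

\section{Discussion}

A proper objective posterior for censored Weibull data need not be reliable, as Proposition \ref{noprior} shows. Theorem \ref{main} bounds the defect. A credible statement about a convex hypothesis that survives a bounded weight of pseudo-failures has its nominal frequentist error rate, whatever the censoring distribution and the design. Only posterior probabilities are involved, so the result applies to the scale parameter although its posterior mean does not exist.

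The main limitation is the constant $K_0$. The proof is effective, but we have not computed the value that it gives, and this value would be far too large for routine use. The theorem therefore does not certify any particular small $k$. It does imply that, for fixed $d$, $\nu$ and $\alpha$, any sequence $k_n\to\infty$ gives the nominal coverage from some sample size onward, and that this sample size is the same for all designs, censoring distributions and parameters. It would be useful to find the smallest valid $k$ for the model (\ref{weib}) at the usual levels. We also do not know whether $k$ must grow as $\alpha\to0$.

\begin{thebibliography}{99}

\bibitem{sun} D. Sun, A note on noninformative priors for Weibull distributions, J. Statist. Plann. Inference 61 (1997) 319--338.

\bibitem{hora} R. B. Hora, R. J. Buehler, Fiducial theory and invariant estimation, Ann. Math. Statist. 37 (1966) 643--656.

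\bibitem{lawless} J. F. Lawless, Statistical Models and Methods for Lifetime Data, 2nd ed., Wiley, 2003.

\bibitem{ramos} E. Ramos, P. L. Ramos, Posterior properties of the Weibull distribution for censored data, arXiv:2005.08195 (2020).

\bibitem{desantis} F. De Santis, J. Mortera, A. Nardi, Jeffreys priors for survival models with censored data, J. Statist. Plann. Inference 99 (2001) 193--209.

\bibitem{sweeting} T. J. Sweeting, Coverage probability bias, objective Bayes and the likelihood principle, Biometrika 88 (2001) 657--675.

\bibitem{tian} Q. Tian, C. Lewis-Beck, J. B. Niemi, W. Q. Meeker, Specifying prior distributions in reliability applications, arXiv:2204.06099 (2022).

\bibitem{cahoon} J. Cahoon, R. Martin, Generalized inferential models for censored data, arXiv:1912.00037 (2019).

\bibitem{panov} M. Panov, V. Spokoiny, Finite sample Bernstein--von Mises theorem for semiparametric problems, Bayesian Anal. 10 (2015) 665--710.

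\bibitem{katsevich} A. Katsevich, Improved dimension dependence in the Bernstein--von Mises theorem via a new Laplace approximation bound, preprint (2023).

\bibitem{clopper} C. J. Clopper, E. S. Pearson, The use of confidence or fiducial limits illustrated in the case of the binomial, Biometrika 26 (1934) 404--413.

\bibitem{garwood} F. Garwood, Fiducial limits for the Poisson distribution, Biometrika 28 (1936) 437--442.

\bibitem{walley} P. Walley, Inferences from multinomial data: learning about a bag of marbles, J. Roy. Statist. Soc. B 58 (1996) 3--57.

\bibitem{gaffke} N. Gaffke, Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable, Math. Methods Statist. 14 (2005) 451--467.

\bibitem{ming} J. Ming, A. Ramdas, Y. Shen, R. Wang, I. Waudby-Smith, A triply efficient finite-sample confidence interval for bounded means, arXiv:2607.18661 (2026).

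\bibitem{fay} M. P. Fay, M. A. Proschan, E. Brittain, Combining one-sample confidence procedures for inference in the two-sample case, Biometrics 71 (2015) 146--156.

\bibitem{hjort} N. L. Hjort, D. Pollard, Asymptotics for minimisers of convex processes, technical report (1993), arXiv:1107.3806.

\bibitem{blm} S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.

\bibitem{liang} T. Liang, A. Rakhlin, K. Sridharan, Learning with square loss: localization through offset Rademacher complexity, in: Proceedings of the 28th Conference on Learning Theory, 2015.

\bibitem{stein} C. Stein, Approximate Computation of Expectations, Institute of Mathematical Statistics, 1986.

\bibitem{javanmard} A. Javanmard, A. Montanari, Confidence intervals and hypothesis testing for high-dimensional regression, J. Mach. Learn. Res. 15 (2014) 2869--2909.

\bibitem{chenshao} L. H. Y. Chen, Q.-M. Shao, Normal approximation for nonlinear statistics using a concentration inequality approach, Bernoulli 13 (2007) 581--599.

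\end{thebibliography}

\section*{Appendix A - Preliminaries}

The letters $K$ and $c$ denote positive constants that may change from line to line. In this appendix they depend only on the constants $K_1$, $c_1$ and $B$ in the statements. We write $y^+=\max(y,0)$ and $y^-=\max(-y,0)$, and $\Phi=1-\bar\Phi$ is the standard normal distribution function.

Let $E_1,\ldots,E_n$ be independent standard exponential variables, let $r_i\in(0,\infty]$ be fixed, and put
\begin{gather*}
T_i=\min(E_i,r_i),\qquad \delta_i=I(E_i\le r_i),\qquad \tau_i=\min(r_i,1),\\
L_i=\log(T_i/\tau_i),\qquad W_i=\delta_i+T_i+L_i^- .
\end{gather*}
If $L_i<0$, then $\delta_i=1$ and $T_i\le e^{L_i}$. If $L_i>0$, then $L_i=\log T_i$. Since $ET_i^j\le j!\,\tau_i$ and $P(L_i^->y)\le\tau_ie^{-y}$,
\begin{equation}\label{mom}
0.6\,\tau_i\le E\delta_i=ET_i\le\tau_i,\qquad EW_i^j\le3^jj!\,\tau_i\quad(j\ge1).
\end{equation}
A likelihood ratio has mean one, so
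\begin{equation}\label{lr}
E\exp\{y\delta_i-(e^y-1)T_i\}=1,\qquad y\in\R .
\end{equation}
We use Bernstein's inequality \cite[Chapter 2]{blm} in the following form. If the $X_i$ are independent and $\sum_iE|X_i|^j\le K_1^jj!\,s^2\varepsilon^{j-2}$ for all $j\ge2$, then
\begin{equation}\label{bern}
P\Big\{\Big|\sum_i(X_i-EX_i)\Big|>y\Big\}\le2\exp\{-c\min(y^2/s^2,\,y/\varepsilon)\}.
\end{equation}
We also recall that, for $\varepsilon\le1$, the unit ball of any norm in dimension at most $d$ has an $\varepsilon$-net of at most $(3/\varepsilon)^d$ points.

In the next two propositions $\mathcal U$ is a fixed subspace of $\R^n$ of dimension at most $d$. Both apply to any subset of the units, after projecting $\mathcal U$ on the corresponding coordinates. The first is an offset inequality of the kind used in \cite{liang}.

\begin{aprop}\label{local}
Let $e_i$ be a centered function of $E_i$ with $E|e_i|^j\le K_1^jj!\,\tau_i$ for $j\ge2$, and let $0<c_1\le1$. Then, for $y>0$,
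\[
P\Big\{\sup_{u\in\mathcal U,\ |u|_\infty\le2}\ \sum_i(e_iu_i-c_1T_iu_i^2)>y\Big\}\le e^{Kd-cy}.
\]
\end{aprop}

\begin{proof}
The set $\mathcal B=\{u\in\mathcal U:|u|_\infty\le2,\ \sum_i\tau_iu_i^2\le y\}$ is the unit ball of a norm. The supremum of a linear or bilinear form over $\mathcal B$ is at most twice its maximum modulus over a $1/4$-net. By (\ref{bern}) with $s^2=y$ and $\varepsilon=1$, and a union bound, outside an event of probability at most $e^{Kd-cy}$ we have
\[
\sum_ie_iu_i\le c_1y/4,\qquad \sum_i(ET_i-T_i)u_iu_i'\le y/4\qquad\text{for all }u,u'\in\mathcal B .
\]
Given $u\in\mathcal U$ with $|u|_\infty\le2$, put $s^2=\max(1,\sum_i\tau_iu_i^2/y)$, so that $u/s\in\mathcal B$. Since $ET_i\ge\tau_i/2$, the sum in the statement is at most $c_1(s^2y-\sum_i\tau_iu_i^2)/2\le y$.
\end{proof}

\begin{aprop}\label{global}
Let $B\ge2$, $0<c_1\le1$ and $f(y)=\max(y,-B)$. Put
\[
\Psi(u)=\sum_i\{(\delta_i-T_i)f(u_i)-c_1T_if(u_i)^2\},\qquad G=\sup_{u\in\mathcal U}\Big\{\Psi(u)-\frac{\kappa}{16}|u|_\infty\Big\}.
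\]
If $\kappa\ge Kd$, then $E(G^2;G>y)\le e^{Kd-cy}+Ke^{-c\kappa}$ for all $y>0$.
\end{aprop}

\begin{proof}
We first show that, for $\rho$ at least a large constant $\rho_0$,
\begin{equation}\label{shell}
P\Big\{\sup_{u\in\mathcal U,\ |u|_\infty\le\rho}\Psi(u)>y\Big\}\le(K\rho)^de^{-sy/2},\qquad s=\frac{\log\rho}{2\rho}.
\end{equation}
Cover the index set by at most $(K\rho)^d$ balls of radius $\varepsilon=c_1/16$ for $|\cdot|_\infty$, and consider the ball with center $u^0$. If $|u_i^0|\le1$, then $|u_i|\le2$ and $f(u_i)=u_i$ throughout the ball. By Proposition \ref{local}, the supremum of the sum over these units exceeds $y/2$ with probability at most $e^{Kd-cy}$.

For each other unit, $f_i=f(u_i^0)$ satisfies $1\le|f_i|\le\rho$. Throughout the ball its term in $\Psi$ is at most
\[
(\delta_i-T_i)(f_i+\varepsilon)+2\varepsilon T_i-c_1T_if_i^2/4\le(\delta_i-T_i)(f_i+\varepsilon)-c_1T_if_i^2/8 .
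\]
Call the right side $X_i$. For large $\rho_0$,
\[
e^{s(f_i+\varepsilon)}-1-s(f_i+\varepsilon)\le Ks^2f_i^2\sqrt\rho\le sc_1f_i^2/8,
\]
so $Ee^{sX_i}\le1$ by (\ref{lr}). Hence $\sum_iX_i>y/2$ with probability at most $e^{-sy/2}$, and (\ref{shell}) follows.

If $G>y$, then either the supremum in (\ref{shell}) exceeds $y$ for $\rho=\rho_0$, or it exceeds $y+\kappa\rho_j/32$ for some $\rho=\rho_j=2^j\rho_0$ with $j\ge1$. Therefore
\[
P(G>y)\le e^{Kd-cy}+\sum_{j\ge1}(K\rho_j)^d\rho_j^{-\kappa/128}e^{-y/(4\rho_j)} .
\]
When $\kappa/d$ is large, $(K\rho_j)^d\le\rho_j^{\kappa/256}$. After integration the series contributes at most $K\sum_j\rho_j^{2-\kappa/256}\le Ke^{-c\kappa}$.
\end{proof}

The next proposition collects the facts on sums that we need. Its first part follows Cram\'er's classical argument.

\begin{aprop}\label{sums}
Let $\xi_i$ be independent and centered, with $\sum_iE\xi_i^2=1$ and $\sum_iE|\xi_i|^j\le K_1^jj!\,\Delta^{j-2}$ for $j\ge3$. Put $\Sigma=\sum_i\xi_i$.
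\begin{itemize}
\item[(i)] There is a constant $K_2$, depending only on $K_1$, with the following property. If $0<\alpha\le1/2$, $\bar\Phi(z)=\alpha$ and $y\ge K_2\Delta\log(1/\alpha)$, then
\[
P(\Sigma\ge z+y)\le\alpha\{1-\min(1,\Delta)/5\}.
\]
\item[(ii)] The indices can be split into two blocks so that the sum over either block falls in any given interval of length $y$ with probability at most $K(y+\Delta)$.
\end{itemize}
\end{aprop}

\begin{proof}
(i) Put $a=\log(1/\alpha)$. For $0\le s<1/(K\Delta)$ we have $\log Ee^{s\Sigma}\le s^2/\{2(1-K\Delta s)\}$, and hence $P(\Sigma\ge\sqrt{2x}+K\Delta x)\le e^{-x}$ for $x>0$ \cite[Section 2.4]{blm}. Take $x=a+\log2\le2a$. From $\alpha\ge\Phi'(z+1)$ we get $\sqrt{2x}\le z+3$. So if $y\ge6$ and $K_2$ is large, the probability in (i) is at most $\alpha/2$.

Now let $y<6$ and $s=z+y$. Since $z^2\le2a$, the number $\Delta(1+s)^2\le Ky/K_2$ is small. Under the measures tilted by $e^{s'\Sigma}$, with $0\le s'\le s$, the third absolute central moments of the $\xi_i$ sum to at most $K\Delta$. Consequently $\log Ee^{s\Sigma}\le s^2/2+K\Delta s^3$, and under the tilt $s$ the sum $\Sigma$ has mean $s+O(\Delta s^2)$ and variance $1+O(\Delta s)$. By the Berry--Esseen theorem, its tilted distribution function is within $K\Delta(1+s)^2$ of that of $N(s,1)$. Undoing the tilt,
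\[
P(\Sigma\ge s)\le e^{-s^2/2+K\Delta s^3}\{e^{s^2/2}\bar\Phi(s)+K\Delta(1+s)^2\}\le\bar\Phi(s)\,e^{K\Delta(1+s)^3}.
\]
The normal hazard on $[z,\infty)$ is at least $(1+z)/3$, so $\bar\Phi(s)\le\alpha e^{-y(1+z)/3}$. Also $\Delta(1+s)^3\le Ky(1+z)/K_2$. For large $K_2$ the probability is thus at most $\alpha e^{-y/4}\le\alpha e^{-\Delta/4}$, which gives (i).

(ii) The claim is trivial unless $\Delta$ is small. In that case $E\xi_i^2\le(K\Delta)^{2/3}\le1/3$ for all $i$, so there are two blocks that each have variance at least $1/3$. Apply the Berry--Esseen theorem to each.
\end{proof}

Finally, let $\ell$ be a smooth concave function on an open half-space of $\R^d$ that tends to $-\infty$ at the boundary. By considering a superlevel set with nonempty interior, one obtains the following standard dichotomy. Either $e^{\ell}$ is bounded away from zero on a half-infinite cylinder, or it decays exponentially. In the second case $(1+|h|)\,|\nabla e^{\ell(h)}|$ is also integrable, since $e^\ell$ is unimodal on every line. This justifies the integrations by parts below.

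\section*{Appendix B - Proof of Theorem 2.1}

Here all constants $K$ and $c$ are absolute. Put
\[
a=\log(1/\alpha),\qquad p=d+|\nu|,\qquad \kappa=A(p+a),\qquad \bar\Phi(z)=\alpha .
\]
The number $A$ is a large absolute constant that is chosen last, and $K$ and $c$ do not depend on it. We take $K_0=40A$, so that $k\ge40\kappa a$.

Write $h=\theta-\theta_0$. By separation there is a nonzero linear form $\psi$ with $\psi(h)\ge0$ on $\mathcal A$. On the event $\mathcal R=\{\lowP_k(\mathcal A)\ge1-\alpha\}$ we have $m>k$, the posterior (\ref{post}) is proper, and
\begin{equation}\label{rej}
\Pi_w(\psi\le0)\le\alpha\qquad\text{for all }\Pi_w\in\mathcal P_k .
\end{equation}
We must show that $P(\mathcal R)\le\alpha$. We shall construct one member of $\mathcal P_k$ for which (\ref{rej}) forces a standardized sum of independent variables to exceed $z$ by a margin, apart from a random error. The margin will pay both for this error and for the non-normality of the sum.

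\medskip\noindent\textit{Step 1: Reductions.}
Condition on the censoring times. We may assume that the $x_i$ span $\R^{d-1}$, since otherwise (\ref{post}) is always improper. Use the notation of Appendix A with $E_i=\Lambda_{\theta_0}(Y_i|x_i)$ and $r_i=\Lambda_{\theta_0}(C_i|x_i)$, and put $M=\sum_i\tau_i$.

If $M\le k/e^2$, the Chernoff bound gives $P(m>k)\le(eM/k)^k\le e^{-k}\le\alpha$. So we may assume $M>k/e^2$. Then $M\ge3\kappa$ and $M\ge Aa^2$. In particular, for large $A$, any probability bounded by $Ke^{-c\sqrt M}$ is at most $\alpha/M$.

At most $M$ units have $r_i>M$. Censoring them earlier, so that $r_i=M$, leaves all $\tau_i$ unchanged and alters the data with probability at most $Me^{-M}\le\alpha/M$. It is therefore enough to prove
\begin{equation}\label{goal}
P(\mathcal R)\le\alpha-\alpha/M
\end{equation}
when all $r_i\le M$. We assume this from now on. Put $\lambda=\log(M^2/\alpha)$, so that $L_i\le\log M\le\lambda$.

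If $X_i$ is a function of $E_i$ with $|X_i|\le KW_i(1+L_i^+)^2$, then $|X_i|^j\le K^j(\log M)^{2(j-2)}(W_i^j+W_i^{j+1})$ for $j\ge2$. By (\ref{mom}) and (\ref{bern}), for a sum over any subset of the units,
\begin{equation}\label{scalar}
P\Big\{\Big|\sum_i(X_i-EX_i)\Big|>y\Big\}\le2\exp\{-c\min(y^2/M,\,y/M^{1/4})\}.
\end{equation}

Write $m'=m+\nu$, and let $\mathcal G$ be the event that
\[
m'\ge\frac M2,\qquad \sum_iT_iL_i^2\le K_3M,\qquad \max_i|L_i|\le\lambda,\qquad \beta_0\log\frac{t_{\max}}{t_{\min}}\ge\frac12\log M .
\]
For a suitable absolute constant $K_3\ge1$ we claim that $P(\mathcal G^c)\le4\alpha/M$. For the first two conditions this follows from (\ref{mom}), (\ref{scalar}) and $|\nu|\le M/A$. The third fails with probability at most $Me^{-\lambda}=\alpha/M$.

For the fourth, define $s_i$ by $\Lambda_{\theta_0}(s_i|x_i)=\tau_i$, so that $\beta_0\log(t_i/s_i)=L_i$. Let $s^*$ be a median of the $s_i$ with weights $\tau_i$. Except with probability $e^{-\sqrt M/2}$, some unit with $s_i\le s^*$ has $L_i\le-\frac12\log M$. There are at least $M/2$ units with $s_i\ge s^*$, and except with probability $(1-e^{-1})^{M/2}$ one of them has $L_i\ge0$. This proves the claim.

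\medskip\noindent\textit{Step 2: The posterior and its perturbations.}
Define the linear forms
\[
b(h)=\frac{\beta-\beta_0}{\beta_0},\qquad u_i(h)=\log\frac{\Lambda_\theta(s_i|x_i)}{\Lambda_{\theta_0}(s_i|x_i)},\qquad U_i(h)=\log\frac{\Lambda_\theta(t_i|x_i)}{\Lambda_{\theta_0}(t_i|x_i)}.
\]
The first two are not random, and $U_i=u_i+L_ib$. We omit the argument when it is $h$. Up to a constant, the logarithm of (\ref{post}) is $\ell=S-D$ on the half-space $b>-1$, where
\begin{align*}
S(h)&=m'b+\sum_i(\delta_i-T_i)U_i=\sum_i(\delta_i-T_i)u_i+N_1b,\\
D(h)&=m'\{b-\log(1+b)\}+\sum_iT_i(e^{U_i}-1-U_i),
\end{align*}
and $N_1=\nu+\sum_i\{\delta_i+(\delta_i-T_i)L_i\}$. The summands of $N_1$ are scores, so they are centered. On $\mathcal G$ the function $D$ is convex with $D(0)=0$, and hence
\[
J(h):=h^\top\nabla D(h)=\frac{m'b^2}{1+b}+\sum_iT_iU_i(e^{U_i}-1)\ge D(h).
\]

Introduce the nonrandom norm $\|h\|=\max(\max_i|u_i|,\lambda|b|)$ and its dual norm $\|\cdot\|_*$. We claim that, on $\mathcal G$,
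\begin{equation}\label{tilts}
\text{every integrable $e^{\ell+w}$, with $w$ linear and $\|w\|_*\le2\kappa$, defines a member of $\mathcal P_k$.}
\end{equation}
Indeed, $w=\sum_i\omega_iu_i+\omega_0\lambda b$ with $|\omega_0|+\sum_i|\omega_i|\le2\kappa$. Therefore $w=\sum_i\omega_iU_i+\omega'b$ with $|\omega'|\le2\kappa\lambda$. Each $U_i$ is a convex combination of the forms $\log(\Lambda_\theta/\Lambda_{\theta_0})$ at $(t_{\min},x_i)$ and at $(t_{\max},x_i)$. The difference of these two forms is $b\,\beta_0\log(t_{\max}/t_{\min})$. The total weight needed is thus at most $2\kappa+8\kappa\lambda/\log M\le2\kappa+8\kappa(2+a)\le40\kappa a\le k$.

\medskip\noindent\textit{Step 3: A direction of bounded influence.}
Put
\[
\hat I(h,h')=m'b(h)b(h')+\sum_iT_iU_i(h)U_i(h'),
\]
and let $I$ be the expectation of the same expression with $m$ in place of $m'$. This is the Fisher information. From (\ref{mom}) and $E(T_iL_i^2)\le K\tau_i$ we get
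\begin{equation}\label{info}
c\sum_i\tau_i(u_i^2+b^2)\le I(h,h)\le KM\|h\|^2 .
\end{equation}
Let $v\ne0$ be the minimizer of $\frac12I(v,v)+\frac\kappa2\|v\|^2-\psi(v)$. This is the least favorable direction, penalized so that no unit has too much influence; a related constraint is used in \cite{javanmard}. After multiplying $\psi$ by a positive number we may assume $I(v,v)=1$. Put $\Delta=\|v\|$. The optimality condition says that
\begin{equation}\label{opt}
\psi=I(v,\cdot)+\kappa\Delta\,\zeta,\qquad\text{where }\|\zeta\|_*=1\text{ and }\zeta(v)=\Delta .
\end{equation}
In particular $\sigma^2:=\psi(v)\ge1$. By (\ref{info}), $\Delta\ge c/\sqrt M$. Also $|b(v)|\le\Delta$ and $|U_i(v)|\le\Delta(2+L_i^-)$, and on $\mathcal G$ we have $|U_i(v)|\le2\Delta$.

Write $S(v)=\Sigma+\nu b(v)$, where $\Sigma=\sum_i\xi_i$ and $\xi_i=\delta_ib(v)+(\delta_i-T_i)U_i(v)$. The $\xi_i$ are independent scores with $\sum_iE\xi_i^2=I(v,v)=1$. Moreover,
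\[
|\xi_i|\le K\Delta W_i,\qquad \xi_i^2\le K\{u_i(v)^2+b(v)^2\}(W_i^2+W_i^4).
\]
By (\ref{mom}) and (\ref{info}), they satisfy the hypothesis of Proposition \ref{sums} with an absolute $K_1$.

We shall also need the linear form
\[
F(h)=\Delta^{-1}(\hat I-I)(v,h)=\sum_i\varepsilon_iu_i+N_2b .
\]
Here $\varepsilon_i$ is the centered version of $T_iU_i(v)/\Delta$, a variable of modulus at most $2W_i$. The coefficient $N_2$ is $\nu b(v)/\Delta$ plus the sum of the centered versions of $\{T_iL_iU_i(v)+\delta_ib(v)\}/\Delta$. The bound (\ref{scalar}) applies to the sums in both $N_1$ and $N_2$.

Differentiating $D$ in the direction $v$ gives
\[
\partial_vD(h)=\hat I(v,h)+\sum_iT_iU_i(v)(e^{U_i}-1-U_i)-b(v)\frac{m'b^2}{1+b}.
\]
Since $0\le e^y-1-y\le y(e^y-1)$, it follows from (\ref{opt}) that, on $\mathcal G$,
\begin{equation}\label{deriv}
\partial_vD(h)\ge\psi(h)+\Delta\{F(h)-\kappa\zeta(h)-2J(h)\}.
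\end{equation}

\medskip\noindent\textit{Step 4: Choice of the pseudo-failures.}
In this step and the next we work on $\mathcal R\cap\mathcal G$. Let
\[
g(y)=\frac{\min\{(1-\alpha)\Phi(y/\sigma-z),\ \alpha\bar\Phi(y/\sigma-z)\}}{\sigma\,\Phi'(y/\sigma-z)} .
\]
This bounded Lipschitz function solves Stein's equation \cite{stein}
\begin{equation}\label{steineq}
\sigma^2g'(y)+(\sigma z-y)g(y)=I(y\le0)-\alpha,\qquad y\ne0 .
\end{equation}
By the properties of the Mills ratio, $g$ is positive, is of exact order $(1+|y|)^{-1}$, and satisfies $yg'(y)\le0$.

For a linear form $w$ put $Z(w)=\int g(\psi(h))e^{\ell(h)+w(h)}dh$. By the dichotomy at the end of Appendix A, $Z(w)$ is finite exactly when $e^{\ell+w}$ is integrable, and these $w$ form an open set on which $Z$ is smooth. The function $\log Z$ is convex and lower semicontinuous. So there is a form $w_0$ that minimizes
\[
\log Z(w_0-\kappa\zeta/4)+\|w_0\|_*\qquad\text{subject to }\|w_0\|_*\le\kappa .
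\]
The minimum is finite, because $w_0=\kappa\zeta/4$ is allowed and (\ref{post}) is proper. Set $w=w_0-\kappa\zeta/4$. By (\ref{tilts}), $e^{\ell+w}$ defines a member $\Pi_w$ of $\mathcal P_k$.

Let $Q$ be the probability measure with density $g(\psi)e^{\ell+w}/Z(w)$, let $\bar h$ be its mean, and put $\rho=\|\bar h\|$. The gradient of $\log Z$ at $w$ is $\bar h$. Hence $w_0$ also minimizes $w_0(\bar h)+\|w_0\|_*$ over the same ball, that is,
\[
w_0(\bar h)+\|w_0\|_*=-\kappa(\rho-1)^+ .
\]

We now integrate by parts twice. There are no boundary terms, since $m'>1$. First, the divergence of $h\,g(\psi)e^{\ell+w}$ has integral zero. Because $\psi g'(\psi)\le0$, this gives $E_QJ\le d+S(\bar h)+w(\bar h)$, or equivalently
\begin{equation}\label{radial}
E_QJ+\|w_0\|_*+\kappa(\rho-1)^+\le d+S(\bar h)-\kappa\zeta(\bar h)/4 .
\end{equation}
Second, $\partial_v\{g(\psi)e^{\ell+w}\}$ has integral zero. Together with (\ref{steineq}), this shows that $\Pi_w(\psi\le0)-\alpha$ is a positive multiple of $E_Q\{\sigma z-\psi-\partial_v\ell-w(v)\}$. By (\ref{rej}) this expectation is at most zero. Using (\ref{deriv}), $\sigma z\ge z$ and $-w(v)\ge\Delta(\kappa/4-\|w_0\|_*)$, we obtain
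\[
S(v)\ge z+\Delta\{\kappa/4-\|w_0\|_*-\kappa\zeta(\bar h)+F(\bar h)-2E_QJ\}.
\]
By (\ref{radial}), $-\kappa\zeta(\bar h)\ge4\{E_QJ+\|w_0\|_*-d-S(\bar h)\}$. By Jensen's inequality, $E_QJ\ge D(\bar h)$. Therefore
\[
S(v)\ge z+\Delta\{\kappa/4-4d-(4S-F-2D)(\bar h)\}.
\]
The function $4S-F-2D$ is concave and vanishes at $0$. Let $R\ge0$ be its supremum over $\|h\|\le1$. Its value at $\bar h$ is then at most $\max(1,\rho)R$. Since $|\nu b(v)|\le|\nu|\Delta$ and $4p\le\kappa/20$, we conclude that
\begin{equation}\label{key}
\Sigma\ge z+\Delta\{\kappa/5-\max(1,\rho)R\}.
\end{equation}

\medskip\noindent\textit{Step 5: Bounds for $R$ and $\rho$.}
Let $\mathcal U=\{(u_i(h))_{i\le n}:h\in\R^d\}$. For $-1<b\le1$ we have $m'\{b-\log(1+b)\}\ge Mb^2/8$. If $\|h\|\le1$, then $|U_i|\le2$ and $e^{U_i}-1-U_i\ge U_i^2/4$. Also $\sum_iT_iu_i^2\le2\sum_iT_iU_i^2+2K_3Mb^2$. Hence $D(h)\ge c(\sum_iT_iu_i^2+Mb^2)$ for $\|h\|\le1$. With $e_i=4(\delta_i-T_i)-\varepsilon_i$, this gives
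\begin{equation}\label{Rbound}
R\le\sup_{u\in\mathcal U,\ |u|_\infty\le1}\sum_i(e_iu_i-cT_iu_i^2)+K\,\frac{N_1^2+N_2^2}{M}.
\end{equation}

To bound $\rho$, put $\varepsilon=1/(16K_3)$, $B=2+1/(4\varepsilon)$ and $f(u)=\max(u,-B)$. There is an absolute $c_1\in(0,1]$ such that, for all real $u$ and $y$,
\begin{equation}\label{clip}
1-e^{u+y}+f(u)+y\le\varepsilon y^2-c_1f(u)^2 .
\end{equation}
For $u<-B$ the left side is at most $1-B+y\le\varepsilon y^2-1$. For $u\ge-B$ it equals $-(e^x-1-x)$ with $x=u+y$. This is nonpositive, which settles the case $|y|\ge|u|/2$. In the remaining case $x\ge-2B$ and $|x|\ge|u|/2$, so $e^x-1-x\ge cu^2$.

Apply (\ref{clip}) with $u=u_i$ and $y=L_ib$, and use $\delta_iu_i\le\delta_if(u_i)$. With $\Psi$ as in Proposition \ref{global}, we find that for $-1<b\le1$,
\[
\ell(h)\le\Psi(u)+N_1b-\frac{Mb^2}{16}\le\frac\kappa8\|h\|+H-\frac{Mb^2}{32},
\]
where
\[
H=\sup_{u\in\mathcal U}\Big\{\Psi(u)-\frac\kappa8|u|_\infty\Big\}+\frac{8N_1^2}{M}.
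\]
Suppose that $\rho\ge4$. Then (\ref{radial}) gives $\ell(\bar h)\ge\kappa(\rho-1)-\kappa\rho/4-d\ge\kappa\rho/4$. By concavity, $\ell(h)\ge\kappa\|h\|/4$ on the whole segment from $0$ to $\bar h$. At the points of this segment with $b\le1$ we therefore have $\kappa\|h\|/8+Mb^2/32\le H$. If $H<M/32$, the segment cannot reach $b=1$, and so the inequality holds at $\bar h$. Thus
\begin{equation}\label{rhobound}
\rho\le4+8H/\kappa\qquad\text{whenever }H<M/32 .
\end{equation}

\medskip\noindent\textit{Step 6: Conclusion.}
The error in (\ref{key}) is not independent of $\Sigma$. We separate them by a concentration argument in the spirit of \cite{chenshao}. Split the units into the two blocks of Proposition \ref{sums}(ii). For $l=1,2$, let $V_l$ be the sum of the following nonnegative variables, all computed from block $l$ alone:
\begin{itemize}
\item the supremum in (\ref{Rbound});
\item the variable $G$ of Proposition \ref{global};
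\item the squares of the centered sums in $N_1$ and $N_2$, each divided by $M$.
\end{itemize}
Suprema are subadditive and $\nu^2/M\le p$. Hence, on $\mathcal G$,
\begin{equation}\label{RH}
R+H\le K(p+V_1+V_2).
\end{equation}

For every fixed $c_2>0$ we claim that
\begin{equation}\label{small}
E(V_l^2;V_l>c_2\kappa)\le o(1)\,\alpha,
\end{equation}
where $o(1)$ tends to zero as $A\to\infty$, uniformly in everything else. It is enough to check this for each of the four summands of $V_l$. For the first two it follows from Propositions \ref{local} and \ref{global}, since $\kappa\ge A(d+a)$ and $a\ge\log2$. By (\ref{scalar}) and $M\ge a^2$, each of the other two exceeds $y\ge a$ with probability at most $2e^{-c\sqrt{ay}}$. Integrating this tail above a fixed multiple of $\kappa\ge Aa$ proves the claim.

Fix a small absolute $c_2$, and let $A\ge1/c_2$, so that $p\le c_2\kappa$. By (\ref{RH}), on $\mathcal G$ the event $H\ge M/32$ forces $\max_lV_l\ge cM>c_2\kappa$. By (\ref{small}) this has probability at most $\alpha/M$.

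Now consider $\mathcal R\cap\mathcal G\cap\{H<M/32\}$. If $\max_lV_l\le c_2\kappa$, then (\ref{rhobound}) and (\ref{RH}) give $\max(1,\rho)R\le\kappa/10$. Otherwise they give $\max(1,\rho)R\le K\max_lV_l^2$. So, by (\ref{key}), one of the following holds:
\begin{itemize}
\item[(a)] $\Sigma\ge z+\kappa\Delta/10$;
\item[(b)] for some $l$, we have $V_l>c_2\kappa$ and $|\Sigma-z|\le K\Delta V_l^2$.
\end{itemize}
Write $\Delta_1=\min(1,\Delta)$. Since $\kappa\ge Aa$, Proposition \ref{sums}(i) bounds the probability of (a) by $\alpha(1-\Delta_1/5)$. For (b), condition on block $l$ and apply Proposition \ref{sums}(ii) to the other block. By (\ref{small}), the probability of (b) is at most
\[
\sum_{l=1}^2E\{\min(1,K\Delta V_l^2);\,V_l>c_2\kappa\}\le o(1)\,\alpha\Delta_1 .
\]
Adding the probabilities of $\mathcal G^c$ and of $\mathcal G\cap\{H\ge M/32\}$, we obtain
\[
P(\mathcal R)+\frac\alpha M\le\alpha\Big\{1-\frac{\Delta_1}5+o(1)\,\Delta_1+\frac6M\Big\}.
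\]
Finally, $\Delta\ge c/\sqrt M$ and $M\ge A$, so $1/M\le o(1)\,\Delta_1$. For a large absolute constant $A$ the right side is at most $\alpha$. This proves (\ref{goal}) and the theorem. \qed

\end{document}
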